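# Automated Efficient Estimation without Rate Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient influence functions can now be computed automatically from a probabilistic program. The known efficiency guarantees for the resulting estimators require nuisance parameters to be estimated fast enough, and in the worst case no estimator escapes such conditions. This paper shows that the conditions can be dropped for parameters that are typical under a Gaussian prior. We evaluate the one step estimator at a single posterior draw and do not split the sample. In any regular model, of finite or infinite dimension, this estimator is efficient for every Gaussian prior and every pathwise differentiable functional, outside sets of parameters whose prior probability tends to zero. No convergence rate, Donsker condition or second derivative of the functional is needed, and the Monte Carlo budget for the influence function may grow arbitrarily slowly. Conversely, pathwise differentiability is necessary for a mean squared error of order $1/N$. For continuously differentiable functionals, we extend the result to priors of unknown amplitude and unknown, arbitrarily low smoothness. Finally, we show that neither the condition on the prior nor the condition on the model can be removed.

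## 1 Introduction

Semiparametric theory assigns to each pathwise differentiable estimand an *efficient influence function* (EIF), whose variance limits the precision of regular estimators. The one step estimator, debiased machine learning and targeted learning all turn the EIF into an estimate. Agrawal, Witty, Zane and Bingham (2024) showed how to compute the EIF of a model written as a differentiable probabilistic program. Their *Monte Carlo efficient influence function* (MC-EIF) spares the analyst a derivation by hand.

A second manual step remains. The analyst must prove that a remainder is negligible, usually by showing that the nuisance parameters converge faster than $N^{-1/4}$. This step can fail for every estimator. For the expected density and the average treatment effect, two of the examples of Agrawal et al., root-$N$ estimation over a Hölder class is impossible when the smoothness is below a quarter of the dimension. So an EIF can exist while its bound is out of reach.

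A probabilistic program usually specifies a prior as well as a likelihood. We ask whether the bound is attainable at the parameters that the program itself generates.

**Contributions.** We show that it is, for regular models with Gaussian priors.

1. *Every pathwise differentiable functional is efficiently estimable* (Theorem 3.5). The prior may be arbitrarily rough, and the EIF need not be continuous in the parameter. The estimator is the MC-EIF one step estimator at one posterior draw.
2. *The condition on the functional is necessary* (Proposition 3.6). If any estimator has prior-averaged squared error of order $1/N$, then the functional is pathwise differentiable, and so it is efficiently estimable.
3. *The smoothness need not be known* (Theorem 4.2). For continuously differentiable functionals, the result holds under any hyperprior on the amplitude and smoothness of a Gaussian series.
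4. *The hypotheses cannot be dropped* (Proposition 5.1). Without the Gaussian prior, or without our curvature condition, there may be no polynomial rate of estimation.

These guarantees hold outside sets of parameters of vanishing prior probability. Some exceptional set is unavoidable, by the lower bounds just mentioned.

**Outline.** Section 2 states the problem. Section 3 gives the estimator and the main theorem. Section 4 treats unknown smoothness, and Section 5 gives examples. All proofs are in Appendix A.

### 1.1 Related Work

Carone et al. (2019), Luedtke (2024) and Agrawal et al. (2024) automate the computation of influence functions. Agrawal et al. prove that, with $p$ parameters and of order $Np\log p$ simulations, MC-EIF matches the rate of the analytic one step estimator. Whether that estimator is efficient is left to the usual remainder conditions (Chernozhukov et al., 2018).

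Van der Vaart (1991) showed that regular estimability essentially forces pathwise differentiability. Ritov and Bickel (1990) showed that the converse fails. Sharp smoothness thresholds are known for particular functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). Higher order corrections weaken the rate conditions but require further derivatives of the functional (Robins et al., 2008; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Theorem 3.5 restores the converse for typical parameters, with one weak derivative and no threshold.

Semiparametric Bernstein–von Mises theorems work at a fixed parameter (Castillo and Rousseau, 2015; Ray and van der Vaart, 2020; Rosa, 2026). They need conditions that control bias. For example, Castillo and Rousseau treat the squared $L^2$ norm above smoothness $1/4$. The closest method to ours is the one step posterior of Yiu et al. (2023), who also apply an EIF correction to posterior draws. Their theory assumes a negligible second order remainder and a Donsker-type condition. The form of our estimator is essentially theirs. Our contribution is to prove efficiency without either assumption.

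Guarantees for prior-typical parameters go back to the consistency theorem of Doob (1949), which we use. Freedman (1999) showed that Bayesian and frequentist limits can disagree in infinite dimensions even at such parameters. We also borrow the idea of local log-concavity of posteriors (Nickl and Wang, 2024) and the use of the Brascamp–Lieb inequality for posteriors (see, for example, Dolera et al., 2026). Our concentration lemma is in the line of Rudelson (1999) and van Handel (2018). Section 4 uses a partially non-centered parametrization in the sense of Papaspiliopoulos et al. (2007).

## 2 Problem Statement

### 2.1 Overview of the Setting

**General Problem.** The parameter $\phi$ lies in a separable Banach space $(B,\|\cdot\|)$. It indexes laws $P_\phi$ on a standard Borel space, with jointly measurable densities $p_\phi(x)=e^{\ell_\phi(x)}$. The program draws

$$\phi^*\sim\Pi,\qquad x_1,\dots,x_N\overset{\text{iid}}{\sim}P_{\phi^*}.$$

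The estimand is $\psi(\phi^*)$, for a Borel function $\psi:B\to\mathbb R$.

A *Gaussian prior* is a centered Gaussian measure $\Gamma$ on $B$ whose Cameron–Martin space $(H,|\cdot|)$ is dense in $B$. Density can always be arranged by replacing $B$ with the support of $\Gamma$. For any orthonormal basis $(e_j)$ of $H$, $\Gamma$ is the law of $\sum_j\xi_je_j$ with independent standard normal $\xi_j$.

**Mode of Convergence.** We write $\mathbb P$ and $\mathbb E$ for the joint law of the parameter, the data and any simulations, and $E_\phi$ for expectation under $P_\phi$. The statement $R_N=o_{\mathbb P}(1)$ has an equivalent frequentist form. By Markov's inequality, it holds exactly when there are $\delta_N\to0$ and sets $\Phi_N$ such that

$$\Pi(\Phi_N)\to1,\qquad \sup_{\phi\in\Phi_N}P_\phi(|R_N|>\delta_N)\to0.$$

### 2.2 Influence Functions

The score is $s_\phi(x)[h]=D\ell_\phi(x)[h]$, and the Fisher information is $I_\phi[h,v]=E_\phi(s_\phi[h]s_\phi[v])$. For a symmetric bilinear form $A$ we write $A[h]=A[h,h]$.

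**Definition 2.1** (Pathwise differentiability). The functional $\psi$ is *pathwise differentiable* under $\Gamma$, with EIF $\chi_\phi$, if $\chi_\phi(x)$ is jointly measurable and:

1. $\chi_\phi$ lies in the closure of $\{s_\phi[h]:h\in H\}$ in $L^2(P_\phi)$;
2. the efficiency bound $V(\phi)=E_\phi\chi_\phi^2$ is $\Gamma$-integrable on a neighborhood of each point;
3. for each $h\in H$ and $\Gamma$-almost every $\phi$, the function $t\mapsto\psi(\phi+th)$ has weak derivative $D\psi_{\phi+th}[h]$, where $D\psi_\phi[h]:=E_\phi(\chi_\phi s_\phi[h])$.

It is *continuously* pathwise differentiable if, in addition, $D\psi_\phi$ is its Fréchet derivative at every $\phi$, and for every $\phi_0$

$$\sup\{|D\psi_\phi[h]-D\psi_{\phi_0}[h]|:I_{\phi_0}[h]\le1\}\to0\quad\text{as }\phi\to\phi_0.$$

### 2.3 The Problem: The EIF Does Not Control the Remainder

Let $P_N$ be the empirical measure. The one step estimator at a pilot $\hat\phi$ is $\psi(\hat\phi)+P_N\chi_{\hat\phi}$. For the expected density $\int p_\phi^2$, it differs from the ideal quantity $\psi(\phi^*)+P_N\chi_{\phi^*}$ by

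$$2(P_N-P_{\phi^*})(p_{\hat\phi}-p_{\phi^*})-\|p_{\hat\phi}-p_{\phi^*}\|_{L^2}^2. \tag{1}$$

Standard theory makes each term $o(N^{-1/2})$. Sample splitting handles the first, and a rate assumption handles the second. Our results imply that, for a posterior draw based on the same data, the two terms cancel up to $o_{\mathbb P}(N^{-1/2})$, however slowly the second one decays.

## 3 MC-EIF at a Posterior Draw

### 3.1 Regular Models

Our assumptions are infinite-dimensional versions of the classical conditions for maximum likelihood. They involve neither the sample size nor the functional.

**Assumption 3.1.** The map $\phi\mapsto P_\phi$ is injective, and $I_\phi[h]>0$ for all $\phi$ and all $h\ne0$.

**Assumption 3.2.** For each $x$, the map $\phi\mapsto\ell_\phi(x)$ is twice continuously Fréchet differentiable. Along each line the model is differentiable in quadratic mean with score $s_\phi[h]$, and $I_\phi=-E_\phi D^2\ell_\phi$.

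**Assumption 3.3** (Information dominates curvature). For each $\phi_0$ there are

- an open ball $U_0$ centered at $\phi_0$, a constant $\kappa\ge1$ and a measurable function $m(x)\ge1$;
- a nondecreasing function $\omega$ with $\omega(0+)=0$;
- forms $Q_x[h]=\int a(h)^2\,\nu_x(da)$, where $\nu_x$ is a probability kernel into the unit ball of $B^*$;

such that, for all $\phi,\phi'\in U_0$ and $h\in B$,

$$|D^2\ell_\phi(x)[h]|\le m(x)Q_x[h],\qquad E_\phi\big(e^{m(x)/\kappa}Q_x[h]\big)\le\kappa I_{\phi_0}[h],$$

$$|D^2\ell_\phi(x)[h]-D^2\ell_{\phi'}(x)[h]|\le\omega(\|\phi-\phi'\|)\,m(x)Q_x[h],$$

$$|I_\phi[h]-I_{\phi_0}[h]|\le\omega(\|\phi-\phi_0\|)\,I_{\phi_0}[h].$$

In a regression on a covariate $w$, one takes $Q_x[h]=h(w)^2$. The log-likelihood need not be concave.

### 3.2 Computing the Estimator

Fix an orthonormal basis of $H$, and let $\nabla$ denote the gradient along its first $p$ vectors (all of them if $\dim H<p$). Simulate $x'_1,\dots,x'_M$ from $P_\phi$ and set

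$$\hat\chi_\phi(x)=\nabla\psi(\phi)^{\top}\big(\hat I_M+M^{-1}\mathrm{Id}\big)^{-1}\nabla\ell_\phi(x),\qquad \hat I_M=-\frac1M\sum_{i=1}^M\nabla^2\ell_\phi(x'_i). \tag{2}$$

Set $\hat\chi_\phi=0$ if the matrix is singular. This is the MC-EIF of Agrawal et al., with the Hessian form of the information and a ridge term supplied by the prior. We assume that $\psi$ and $\nabla\psi$ can be evaluated.

**Proposition 3.4.** Suppose Assumptions 3.1–3.3 hold and $V(\phi)<\infty$. If $p,M\to\infty$ in any manner, then $\|\hat\chi_\phi-\chi_\phi\|_{L^2(P_\phi)}\to0$ in probability.

> **Algorithm 1: MC-EIF one step estimator at a posterior draw**
>
> **Input:** program, functional $\psi$, data $x_1,\dots,x_N$, integers $p$ and $M$.
>
> 1. Draw $\tilde\phi$ once from the posterior given all $N$ observations.
> 2. Compute $\hat\chi_{\tilde\phi}$ from (2).
>
> **Return:** $\hat\theta=\psi(\tilde\phi)+P_N\hat\chi_{\tilde\phi}$ and $\hat V=P_N\hat\chi_{\tilde\phi}^2$.

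### 3.3 Theoretical Guarantees

**Theorem 3.5.** Suppose Assumptions 3.1–3.3 hold. Let $\Pi$ be any Gaussian prior and $\psi$ any pathwise differentiable functional. If $p,M\to\infty$ with $N$, at any speeds, then

$$\sqrt N\big(\hat\theta-\psi(\phi^*)\big)=\frac1{\sqrt N}\sum_{n=1}^N\chi_{\phi^*}(x_n)+o_{\mathbb P}(1),\qquad \hat V=V(\phi^*)+o_{\mathbb P}(1). \tag{3}$$

If $V>0$ almost surely, it follows that the interval $\hat\theta\pm z\sqrt{\hat V/N}$ has asymptotically nominal frequentist coverage, uniformly over sets of prior probability tending to one. Since (3) is a statement in probability, it persists if $\phi^*$ is drawn from any law absolutely continuous with respect to $\Pi$. It also persists if the posterior sampler has vanishing total variation error.

The proof does not bound the remainder terms separately. Given the data, $\phi^*$ and $\tilde\phi$ are independent posterior draws. It is therefore enough to show that

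$$G_N(\phi)=\sqrt N\big(\psi(\phi)+P_N\chi_\phi\big) \tag{4}$$

is nearly constant under the posterior. We show that the posterior is locally strongly log-concave for every Gaussian prior. We then approximate $G_N$ by a function in which the gradient of the correction nearly cancels the gradient of $\psi$. A dimension-free Poincaré inequality turns this small gradient into a small variance.

The next result describes the class of functionals covered.

**Proposition 3.6.** Suppose Assumptions 3.1–3.3 hold and $\Pi=\Gamma$ is Gaussian.

1. If $\psi$ is Lipschitz near each $\phi_0$, in Hellinger distance or in the norm $I_{\phi_0}[\cdot]^{1/2}$, then it is pathwise differentiable.
2. Let $\psi\in L^2(\Gamma)$, and suppose some estimators $T_N$ satisfy $\liminf_N N\,\mathbb E(T_N-\psi(\phi^*))^2=v<\infty$. Then $\psi$ is pathwise differentiable and $\int V\,d\Gamma\le v$.

The last inequality is an asymptotic van Trees bound (compare Gill and Levit, 1995). It shows that knowledge of the prior does not lower the efficiency bound.

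## 4 Efficient Inference with Unknown Smoothness

A single Gaussian prior fixes the size of the high frequency components that the data cannot resolve. In practice their size is given a prior too. Let $\Gamma_\lambda$ be the law of

$$\phi=\sum_{j\ge1}\sigma j^{-\alpha}\xi_je_j,\qquad\lambda=(\sigma,\alpha)\in(0,\infty)\times(\tfrac12,\infty). \tag{5}$$

**Assumption 4.1.** The vectors $e_j$ have dense span in $B$, and (5) converges almost surely for every $\alpha>1/2$. For every $\phi$ we have $I_\phi[\sum_jc_je_j]\asymp\sum_jc_j^2$ on finite sums, with constants that may depend on $\phi$.

For the Fourier basis in $d$ dimensions, (5) has smoothness $d(\alpha-1/2)$. Every positive smoothness is therefore allowed.

**Theorem 4.2.** Suppose Assumptions 3.1–3.3 and 4.1 hold and $\psi$ is continuously pathwise differentiable. Let $\Pi$ be the mixture of the $\Gamma_\lambda$ under an arbitrary distribution of $\lambda$. Run Algorithm 1 with the posterior under $\Pi$, using the Cameron–Martin space of any fixed $\Gamma_\lambda$ in (2). If $p,M\to\infty$, then (3) holds.

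This does not follow from Theorem 3.5 by conditioning, because the draws $\phi^*$ and $\tilde\phi$ generally come from mutually singular Gaussian measures. The proof shows that the data determine $\lambda$ accurately enough to transport one conditional posterior to the other without changing $G_N$.

## 5 Examples

**Densities.** Let $B$ be the continuous functions with integral zero on the torus $\mathbb T^d$, and let $p_\phi=e^\phi/\int e^\phi$. Then

$$-D^2\ell_\phi[h]=I_\phi[h]=\tfrac12\iint(h(w)-h(w'))^2p_\phi(w)p_\phi(w')\,dw\,dw'.$$

This is comparable to $\int h^2$, and it changes by a factor of at most $e^{4\|\phi-\phi'\|}$ between $\phi$ and $\phi'$. So Assumptions 3.1–3.3 hold with $Q_x[h]=\int h^2$ and constant $m$. The real Fourier basis, ordered by frequency, satisfies Assumption 4.1.

**Regression and Causal Models.** Let $x=(w,y)$ and $\phi=(\phi_0,\phi_1)$. The covariate $w$ has density $p_{\phi_0}$ as above, and $y\mid w\sim k(\cdot\mid\phi_1(w))$ with $\phi_1\in C(\mathbb T^d)^q$. Suppose that:

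- $k(\cdot\mid t)$ is identifiable, and $\log k$ is three times continuously differentiable in $t\in\mathbb R^q$;
- its Fisher information $i(t)$ is continuous, nonsingular and equal to the expected negative Hessian;
- on each compact set of $t$, the second and third derivatives of $\log k$ are bounded by a function of $y$ with a uniformly bounded exponential moment.

Then $I_\phi[h]=\operatorname{Var}_{\phi}(h_0(w))+\int h_1^\top i(\phi_1)h_1\,p_{\phi_0}$, which is comparable to $\|h\|_{L^2}^2$. Assumptions 3.1–3.3 hold with $Q_x[h]=(\int h_0^2+|h_1(w)|^2)/(q+1)$. Interleaving the Fourier bases of the components gives Assumption 4.1. Examples include heteroscedastic Gaussian regression, Student $t$ regression, and a binary treatment and outcome with logistic links.

Consider $\psi(\phi)=\int\rho(p_{\phi_0}(w),\phi_1(w))\,dw$.

- If $\rho$ is continuously differentiable, both theorems apply. This covers the expected density, the entropy and the average treatment effect at *every* positive smoothness. Below smoothness $d/4$, the minimax rates for the expected density and the treatment effect are slower than $N^{-1/2}$ (Birgé and Massart, 1995; Robins et al., 2009).
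- If $\rho$ is only locally Lipschitz, Theorem 3.5 applies through Proposition 3.6. This covers the value $E\max(\mu_0(w),\mu_1(w))$ of the optimal treatment rule, where $\mu_0,\mu_1$ are the outcome regressions. No margin condition has to be assumed.

**Limits of the Theory.** One program shows that both main hypotheses are needed.

**Proposition 5.1.** There is a model satisfying Assumptions 3.1 and 3.2, a Gaussian prior, and a pathwise differentiable $\psi$ with $\int V\,d\Gamma<\infty$, such that for all estimators $T_N$ and all $c>0$,

$$\liminf_{N\to\infty}\mathbb P\big(|T_N-\psi(\phi^*)|\le N^{-c}\big)=0.$$

After a change of parameter, the same program satisfies Assumptions 3.1–3.3 and has a non-Gaussian prior.

## 6 Conclusion

For regular programs with Gaussian priors, a posterior sampler and a consistent approximation of the EIF are enough for efficient estimation at typical parameters. The known smoothness thresholds do not constrain estimation there.

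Three limitations remain. Our convergence is in prior probability, so it gives efficiency at almost every parameter only along a subsequence. We do not bound the cost of posterior sampling. Finally, Assumption 3.3 excludes some nonlinear inverse problems and latent variable models, and Proposition 5.1 shows that these will need additional hypotheses.

## References

- Agrawal, R., Witty, S., Zane, A. and Bingham, E. (2024). Automated efficient estimation using Monte Carlo efficient influence functions. arXiv:2403.00158.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- Bogachev, V. (1998). *Gaussian Measures*. AMS.
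- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carone, M., Luedtke, A. and van der Laan, M. (2019). Toward computerized efficient estimation in infinite-dimensional models. *JASA* 114.
- Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.
- Chang, W. and Kuchibhotla, A. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Dolera, E., Favaro, S. and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.
- Doob, J. (1949). Application of the theory of martingales. *Colloq. Internat. CNRS* 13.
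- Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* 27.
- Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.
- Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.
- Papaspiliopoulos, O., Roberts, G. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22.
- Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.
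- Ritov, Y. and Bickel, P. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, A. (1991). On differentiable functionals. *Ann. Statist.* 19.
- van Handel, R. (2018). Chaining, interpolation and convexity II. *Ann. Probab.* 46.
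- Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.

## A Proofs

### A.1 Preliminary Lemmas

**Notation.** Let $\pi_N$ be the posterior and $L(\phi)=\sum_n\ell_\phi(x_n)$. Given a center $\phi_0$ as in Assumption 3.3, put

$$I_0=I_{\phi_0},\qquad |v|_N^2=|v|^2+NI_0[v],\qquad q_N[v]=\sum_{n=1}^Nm(x_n)Q_{x_n}[v].$$

For $\phi\in U_0$, Assumption 3.3 gives

$$E_\phi(mQ_x)\le\kappa^2I_0,\qquad E_\phi(m^2Q_x)\le2\kappa^3I_0. \tag{6}$$

Since $Q_x[h]\le\|h\|^2$, Cauchy–Schwarz gives $I_0[h]\le E_{\phi_0}(mQ_x[h])\le(2\kappa^3I_0[h])^{1/2}\|h\|$. Hence $I_0$ is bounded on $B$. We often use that a symmetric form with $|A[v]|\le Q[v]$ for all $v$ satisfies $|A[h,v]|\le(Q[h]Q[v])^{1/2}$.

**Lemma A.1** (Doob). For any prior, $(\tilde\phi,x_{1:N})$ and $(\phi^*,x_{1:N})$ have the same law. For each Borel set $A$, $\pi_N(A)\to1_A(\phi^*)$ almost surely, and $\mathbb P(1_A(\tilde\phi)\ne1_A(\phi^*))\to0$. Consequently $f(\tilde\phi)-f(\phi^*)=o_{\mathbb P}(1)$ for every real Borel function $f$.

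*Proof.* Given the data, $\phi^*$ and $\tilde\phi$ are independent with law $\pi_N$. By identifiability, $\phi^*$ is almost surely a function of $x_{1:\infty}$ (Ghosal and van der Vaart, 2017, Section 6.2). Martingale convergence gives the limit of $\pi_N(A)$. The probability of disagreement is $2\mathbb E[\pi_N(A)(1-\pi_N(A))]\to0$. For the last claim, partition the range of $f$ into short intervals. ∎

The next lemma is what allows arbitrary Gaussian priors.

**Lemma A.2.** Fix $\phi\in U_0$. Let $A_x$ be measurable symmetric forms with $|A_x[v]|\le m(x)Q_x[v]$. Then, in $P_\phi$-probability,

$$\sup_{|v|_N\le1}\Big|\sum_{n=1}^N\big(A_{x_n}[v]-E_\phi A_x[v]\big)\Big|\to0.$$

*Proof.* **Step 1: a shrinking Gaussian vector.** The unit ball of $H$ is compact in $B$, so $I_0$ defines a compact injective operator on $H$. Let $(e_j)$ be an orthonormal eigenbasis, with eigenvalues $\beta_j>0$. The vector

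$$Z_N=\sum_j(1+N\beta_j)^{-1/2}\xi_je_j$$

has Cameron–Martin norm $|\cdot|_N$. By the contraction principle, its tail beyond index $n$ has expected norm at most $E\|\sum_{j>n}\xi_je_j\|$. This bound tends to zero as $n\to\infty$. Each of the first $n$ terms tends to zero as $N\to\infty$. Hence $\gamma_N:=E\|Z_N\|\to0$.

**Step 2: a basis adapted to $Z_N$.** Identify each $a$ in the unit ball of $B^*$ with its Riesz representer in $(H,|\cdot|_N)$. Apply the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) to the process $a(Z_N)$. It gives sets $\mathcal A_k$ of at most $2^{2^k}$ such vectors and a universal $C$ with

$$\sup_a\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,\mathcal A_k)\le C\gamma_N.$$

Apply Gram–Schmidt to $\mathcal A_0,\mathcal A_1,\dots$ in order. The resulting $(u_j)$ is an orthonormal basis, because the functionals $a$ separate points. A vector $u_j$ produced from $\mathcal A_k$ has $\log(j+1)\le C2^k$. Also $|a|_N\le\sqrt{\pi/2}\,\gamma_N$. Therefore, for every $a$,

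$$\sum_j\log(j+1)\,a(u_j)^2\le C|a|_N^2+C\sum_{k\ge1}2^k\operatorname{dist}(a,\mathcal A_{k-1})^2\le C'\gamma_N^2=:\rho_N. \tag{7}$$

**Step 3: a weighted matrix Laplace transform.** Represent all forms as matrices on $u_1,\dots,u_J$. Then $NI_0\preceq\mathrm{Id}$. Put

$$W=\operatorname{diag}(\log(j+1)),\quad t=(4\kappa^3\rho_N)^{-1/2},\quad Y_x=tW^{1/2}A_xW^{1/2},\quad \bar Q_x=W^{1/2}Q_xW^{1/2}.$$

By (7), $\|\bar Q_x\|\le\operatorname{tr}\bar Q_x\le\rho_N$. We can write $Y_x=tm\,\bar Q_x^{1/2}O\,\bar Q_x^{1/2}$ with $O$ symmetric and $\|O\|\le1$. So $\|Y_x\|\le tm\rho_N$ and $Y_x^2\preceq t^2m^2\rho_N\bar Q_x$.

For large $N$ we have $t\rho_N\le1/(2\kappa)$. Use $e^Y\preceq\mathrm{Id}+Y+\frac12e^{\|Y\|}Y^2$ and $\frac12m^2e^{m/(2\kappa)}\le4\kappa^2e^{m/\kappa}$. With Assumption 3.3, these give

$$\log E_\phi e^{Y_x}\preceq E_\phi e^{Y_x}-\mathrm{Id}\preceq E_\phi Y_x+4\kappa^3t^2\rho_N\,W^{1/2}I_0W^{1/2}\preceq E_\phi Y_x+W/N.$$

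For independent symmetric matrices $Y_n$ and a fixed symmetric $K$, Lieb's theorem gives $E\operatorname{tr}\exp(K+\sum Y_n)\le\operatorname{tr}\exp(K+\sum\log Ee^{Y_n})$ (Tropp, 2012, Section 3). Hence

$$E_\phi\operatorname{tr}\exp\Big(\sum_n(Y_{x_n}-E_\phi Y_x)-3W\Big)\le\operatorname{tr}e^{-2W}<1.$$

With probability at least $1-e^{-z}$, it follows that $\sum_n(Y_{x_n}-E_\phi Y_x)\preceq3W+z\,\mathrm{Id}\preceq(3+2z)W$. This implies

$$\sum_n(A_{x_n}-E_\phi A_x)\preceq\frac{3+2z}{t}\,\mathrm{Id}.$$

The events in the last display decrease in $J$, so the bound holds on all of $H$ with the same probability. Take $z=\sqrt t$, note that $t\to\infty$, and repeat the argument for $-A_x$. ∎

**Lemma A.3.** For each $\phi_0$ and $\delta\in(0,\frac12]$ there is an open ball $U$ centered at $\phi_0$, not depending on the Gaussian prior, on which $|I_\phi-I_0|\le\delta I_0$ and for which the following holds. For each $\phi^*\in U$, the data event

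$$\mathcal E_N=\Big\{|D^2L(\phi)[v]+NI_0[v]|\le\delta|v|_N^2\ \text{ and }\ q_N[v]\le(\kappa^2+1)|v|_N^2\ \text{ for all }\phi\in U,\ v\in H\Big\}$$

has $P_{\phi^*}$-probability tending to one. The same is true of every smaller ball.

*Proof.* The bound on $q_N$ follows from Lemma A.2 with $A_x=mQ_x$ and from (6). Next write

$$D^2L(\phi)+NI_0=\big(D^2L(\phi)-D^2L(\phi^*)\big)+\big(D^2L(\phi^*)+NI_{\phi^*}\big)+N(I_0-I_{\phi^*}).$$

Let $\bar\omega=\omega(\operatorname{diam}U)$. The first term is bounded by $\bar\omega q_N$ and the third by $\bar\omega NI_0$. The second is $o(1)|\cdot|_N^2$ in probability, by Lemma A.2. Choose $U\subset U_0$ so that $\bar\omega(\kappa^2+2)\le\delta/2$. ∎

On $\mathcal E_N$ the posterior is strongly log-concave on $U$:

$$|v|^2-D^2L(\phi)[v]\ge\tfrac12|v|_N^2. \tag{8}$$

Fix an orthonormal basis $(e_j)$ of $H$. Call the sets $\phi+\operatorname{span}(e_1,\dots,e_n)$ *slices*. Let $|DF|_*$ be the supremum of $DF[v]$ over finite combinations $v$ of the $e_j$ with $|v|_N\le1$.

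**Lemma A.4.** Let $U'$ be a Borel set that meets almost every slice in an open convex set. Suppose (8) holds on $U'$, and let $\mu\propto e^L1_{U'}\Gamma$ be a probability measure.

1. If the truncations of $F$ are weakly differentiable on almost every slice, then $\operatorname{Var}_\mu F\le2\int|DF|_*^2\,d\mu$.
2. Let $\mu'=e^g\mu$ be a probability measure, with $g$ continuously differentiable on slices, and put $\mathcal J=\int|Dg|_*^2\,d\mu'$. For every Borel set $S$, and every bounded $f$ that is 1-Lipschitz for $|\cdot|_N$ on slices,
$$\mu'(S)\log\frac1{\mu(S)}\le\mathcal J+\log2,\qquad|\mu'f-\mu f|\le2\sqrt{\mathcal J}.$$

*Proof.* Consider first a density on an open convex subset of a Euclidean space whose negative logarithm has Hessian at least $\frac12\mathrm{Id}$. It satisfies (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000):

- the Poincaré inequality with constant 2;
- the logarithmic Sobolev inequality $\mathrm{KL}(\mu'\|\mu)\le\mathcal J$;
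- the transport inequality $W_2(\mu',\mu)^2\le4\,\mathrm{KL}(\mu'\|\mu)$.

Data processing gives $\mu'(S)\log(1/\mu(S))\le\mathrm{KL}(\mu'\|\mu)+\log2$. So all three claims hold for the conditional laws given $(\xi_j)_{j>n}$, with Euclidean norm $|\cdot|_N$.

The tail $\sigma$-field of $(\xi_j)$ is trivial under $\Gamma$, and hence under $\mu$ and $\mu'$. By reverse martingale convergence, the conditional expectations converge almost surely to the unconditional ones as $n\to\infty$. This proves part 2, and part 1 for bounded $F$. Truncation gives the general case. ∎

### A.2 Proof of Proposition 3.4

Let $H_p$ be the span of the first $p$ basis vectors. Put $b[v]=I_\phi[v]+|v|^2/M$ and $\hat b[v]=\hat I_M[v]+|v|^2/M$. Apply Lemma A.2 with center $\phi$ and sample size $M$. It gives $|\hat b-b|\le\delta_Mb$, where $\delta_M\to0$ in probability, uniformly in $p$.

Let $u,\hat u\in H_p$ solve $b[u,\cdot]=D\psi_\phi=\hat b[\hat u,\cdot]$ on $H_p$. Then $\hat\chi_\phi=s_\phi[\hat u]$. Since $b[u]=D\psi_\phi[u]\le(V(\phi)b[u])^{1/2}$, we have $b[u]\le V(\phi)$. The identity $\hat b[\hat u-u,\cdot]=(b-\hat b)[u,\cdot]$ then gives

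$$I_\phi[\hat u-u]\le b[\hat u-u]\le\frac{\delta_M^2V(\phi)}{(1-\delta_M)^2}.$$

Finally, $u$ minimizes $\|s_\phi[v]-\chi_\phi\|^2_{L^2(P_\phi)}+|v|^2/M$ over $H_p$. This minimum tends to zero as $p,M\to\infty$. ∎

### A.3 Proof of Theorem 3.5

**Step 1: reduction.** For any prior, (3) follows from

$$G_N(\tilde\phi)-G_N(\phi^*)=o_{\mathbb P}(1). \tag{9}$$

To see this, build $\hat\chi_{\phi^*}$ from independent simulations at $\phi^*$. By Lemma A.1, the triples $(\tilde\phi,x_{1:N},\hat\chi_{\tilde\phi})$ and $(\phi^*,x_{1:N},\hat\chi_{\phi^*})$ have the same law. Given $\phi^*$ and the simulations, $\hat\chi_{\phi^*}-\chi_{\phi^*}$ has mean zero, and its variance vanishes by Proposition 3.4. So

$$\sqrt N\,P_N(\hat\chi_{\phi^*}-\chi_{\phi^*})=o_{\mathbb P}(1),\qquad P_N\hat\chi_{\phi^*}^2=V(\phi^*)+o_{\mathbb P}(1).$$

The same statements therefore hold at $\tilde\phi$. Thus $\sqrt N\hat\theta=G_N(\tilde\phi)+o_{\mathbb P}(1)$ and $\hat V=V(\tilde\phi)+o_{\mathbb P}(1)$. Now apply (9) and Lemma A.1.

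**Step 2: a partition.** Fix $\varepsilon>0$ and a countable dense set $H_0\subset H$. For $h\in H_0$ put

$$r_h(\phi)=\|\chi_\phi-s_\phi[h]\|_{L^2(P_\phi)}.$$

For each $h\in H_0$ and each $\phi_0$, take the ball $U$ of Lemma A.3 with

$$\delta=\min\Big\{\tfrac12,\ \frac{\varepsilon}{1+2I_0[h]^{1/2}}\Big\}.$$

Shrink $U$ so that $V$, and hence $r_h^2$, is integrable on it. For each $h$, countably many such balls cover $B$. Almost every $\phi$ has $r_h(\phi)\le\varepsilon$ for some $h\in H_0$. So, up to a null set, $B$ has a countable Borel partition in which each cell $A$ comes with $(h,\phi_0,U)$ such that $A\subset U$ and $r_h\le\varepsilon$ on $A$.

**Step 3: cancellation of gradients.** Fix a cell and define

$$F_h(\phi)=\sqrt N\big(\psi(\phi)+P_Ns_\phi[h]\big).$$

Conditioning on $\phi^*$ gives

$$\mathbb E\big[(G_N-F_h)^2(\phi^*)\,1_A(\phi^*)\big]\le\varepsilon^2\Gamma(A), \tag{10}$$

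and the same bound holds at $\tilde\phi$. For $v\in H$,

$$DF_h(\phi)[v]=\sqrt N\big(D\psi_\phi[v]-I_\phi[h,v]\big)+\sqrt N(I_\phi-I_0)[h,v]+N^{-1/2}\big(D^2L(\phi)+NI_0\big)[h,v].$$

On $\mathcal E_N$, for $\phi\in U$ and $|v|_N\le1$, the three terms are at most $2r_h(\phi)$, $\delta I_0[h]^{1/2}$ and $\delta(I_0[h]^{1/2}+|h|/\sqrt N)$ in absolute value. Hence $|DF_h|_*\le2r_h+\varepsilon$ on $U$ once $N\ge|h|^2$.

**Step 4: concentration.** Let $\mathcal D_N=\mathcal E_N\cap\{\pi_N(A)\ge\frac12\}$. This event depends only on the data. By Lemmas A.1 and A.3, $1_{\mathcal D_N}\to1_A(\phi^*)$ in probability.

On $\mathcal D_N$, apply Lemma A.4(1) to $\mu=\pi_N(\cdot\mid U)$. Definition 2.1 and Fubini's theorem supply the weak differentiability on slices. We obtain

$$\begin{aligned}
\mathbb E\big[1_{\mathcal D_N}1_U(\phi^*)1_U(\tilde\phi)\,(F_h(\tilde\phi)-F_h(\phi^*))^2\big]
&=2\,\mathbb E\big[1_{\mathcal D_N}\pi_N(U)^2\operatorname{Var}_\mu F_h\big]\\
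&\le4\,\mathbb E\big[1_{\mathcal D_N}1_U(\phi^*)(2r_h(\phi^*)+\varepsilon)^2\big].
\end{aligned}$$

By dominated convergence, the right side tends to $4\int_A(2r_h+\varepsilon)^2d\Gamma\le36\varepsilon^2\Gamma(A)$. Combining this with (10) and Lemma A.1,

$$\limsup_N\mathbb E\Big[\min\{1,(G_N(\tilde\phi)-G_N(\phi^*))^2\}\,1_A(\phi^*)\Big]\le114\,\varepsilon^2\Gamma(A).$$

Each expectation is at most $\Gamma(A)$, so we may sum over the cells. Letting $\varepsilon\to0$ proves (9). ∎

### A.4 Proof of Proposition 3.6

**Part 1.** Near $\phi_0$, Hellinger distance is at most a constant times the norm $I_0[\cdot]^{1/2}$. This follows from differentiability in quadratic mean and the mean value inequality. So it suffices to treat $\psi$ that is Lipschitz in this norm.

Such a $\psi$ is locally Lipschitz on $B$. It is therefore absolutely continuous on line segments and Gâteaux differentiable $\Gamma$-almost everywhere (Bogachev, 1998, Section 5.11). Locally, its derivative satisfies $|D\psi_\phi[h]|\le CI_\phi[h]^{1/2}$. The Riesz theorem gives $\chi_\phi$, with $V$ locally bounded. A jointly measurable version is obtained as the limit of its projections onto $\{s_\phi[h]:h\in H_p\}$.

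**Part 2.** Pass to a subsequence attaining the lower limit. Truncating each $T_N$ at a high enough level, we may assume that it is bounded. Then $f_N(\phi)=E_\phi T_N$ is Lipschitz in Hellinger distance, and $f_N\to\psi$ in $L^2(\Gamma)$. Its derivative is

$$Df_N[h]=\operatorname{Cov}_\phi\Big(T_N,\sum_ns_\phi(x_n)[h]\Big).$$

So its EIF $\chi^N$ satisfies $E_\phi(\chi_\phi^N)^2\le N\operatorname{Var}_\phi T_N$, and $\limsup\mathbb E(\chi^N_{\phi^*}(x_1))^2\le v$.

By weak compactness and Mazur's lemma, suitable convex combinations of the pairs $(f_N,\chi^N)$ converge in $L^2$ to $(\psi,\chi)$. The limit $\chi$ has property 1 of Definition 2.1, and $\int V\,d\Gamma\le v$.

Fix $h\in H$ and disintegrate $\Gamma$ into Gaussian measures on lines parallel to $h$. The function $I_\phi[h]$ is locally bounded. So, along a subsequence, the convex combinations and their derivatives converge locally in $L^2$ on almost every line. This gives property 3. ∎

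### A.5 Proof of Theorem 4.2

By Step 1 of Section A.3, it suffices to prove (9).

By Assumption 4.1, each $\phi\in B$ is determined by continuous coefficients $\phi_j$, and $\|\phi\|_2^2:=\sum\phi_j^2\asymp I_0[\phi]$. Put

$$\tau_j=\sigma j^{-\alpha},\quad S_j(\phi)=DL(\phi)[e_j],\quad f_k(\phi)=\Big(\sum_{k<j\le2k}\phi_j^2\Big)^{1/2},\quad t_k(\lambda)=\Big(\sum_{k<j\le2k}\tau_j^2\Big)^{1/2}.$$

Under $\Gamma_\lambda$, Chebyshev's inequality gives

$$f_k(\phi)/t_k(\lambda)=1+O_{\mathbb P}(k^{-1/2}), \tag{11}$$

and the ratio tends to one almost surely along powers of two. So $\lambda$ is almost surely a function of $\phi$. Write $\lambda^*,\tilde\lambda$ for its values at $\phi^*,\tilde\phi$. By Lemma A.1, $\tilde\lambda-\lambda^*=o_{\mathbb P}(1)$.

Let $\pi_\lambda$ be the posterior under $\Gamma_\lambda$. Given $\mathcal F=\sigma(x_{1:N},\lambda^*,\tilde\lambda)$, the draws $\phi^*$ and $\tilde\phi$ are independent, with laws $\pi_{\lambda^*}$ and $\pi_{\tilde\lambda}$.

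**Localization.** Let $U$ be a ball from Lemma A.3 with $\delta=\frac12$. Let $\Lambda$ be an open box with compact closure in the hyperparameter space, on which $\frac12<\alpha_-\le\alpha\le\alpha_+$. Countably many events $\{\phi^*\in U,\lambda^*\in\Lambda\}$ cover the sample space, so we work on one of them.

By Lemma A.1, this event agrees asymptotically with a data event and with $\{\tilde\phi\in U,\tilde\lambda\in\Lambda\}$. With probability tending to one, $\mathcal E_N$ holds for both Cameron–Martin norms, those of $\lambda^*$ and of $\tilde\lambda$. Constants below may depend on $U$ and $\Lambda$. For $\phi\in U$ and fixed $v\in B$,

$$E_\phi S_j(\phi)^2\lesssim N,\qquad E_\phi q_N[v]\lesssim N\|v\|_2^2. \tag{12}$$

Put $b=\tilde\alpha-\alpha^*$. By the intermediate value theorem, for each $k$,

$$t_k(\tilde\lambda)/t_k(\lambda^*)=(\tilde\sigma/\sigma^*)\,y^{-b}\quad\text{for some }y\in[k,2k]. \tag{13}$$

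**Step 1: $b\log N=o_{\mathbb P}(1)$.** Let $K=\lfloor N^{1/(4\alpha_+)}\rfloor$. Write $\tilde\phi-\phi^*=w+w'$, where $w$ collects the first $K$ coordinates. Then $|w|^2\lesssim\sqrt N\|w\|_2^2$. Integrating $D^2L$ along the segment from $\phi^*$ to $\tilde\phi$ gives, on $\mathcal E_N$ and for large $N$,

$$\big(DL(\phi^*)-DL(\tilde\phi)\big)[w]\ge cN\|w\|_2^2-C\sqrt N\,\|w\|_2\,q_N[w']^{1/2}.$$

Apply (12) to each draw separately, using Lemma A.1 for $\tilde\phi$. The left side is $\|w\|_2\,O_{\mathbb P}(\sqrt{NK})$, and $q_N[w']=O_{\mathbb P}(NK^{1-2\alpha_-})$. Hence

$$\|w\|_2^2=O_{\mathbb P}(K/N+K^{1-2\alpha_-}),$$

which decays polynomially in $N$.

For $k=\lfloor N^{c'}\rfloor$ with $c'>0$ small enough, we have $2k\le K$ and $\|w\|_2=o_{\mathbb P}(t_k(\lambda^*))$. So $f_k(\tilde\phi)/f_k(\phi^*)\to1$ in probability. Since $\tilde\sigma/\sigma^*\to1$, the claim follows from (11) and (13).

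**Step 2: transport between the conditional posteriors.** Let $J$ be the largest power of two not exceeding $N^{1/(2\alpha^*)}$, and define $\tilde J$ from $\tilde\alpha$ in the same way. By Step 1, $J\in\{\tilde J/2,\tilde J,2\tilde J\}$ with probability tending to one. So bounds in probability for $\phi^*$ at cutoff $J$ transfer to $\tilde\phi$ at cutoff $J$, by a union bound over these three values.

Write

$$R_j=\tilde\tau_j/\tau_j^*=e^a(j/J)^{-b},\qquad\Delta=|a|+|b|.$$

By Step 1, $\Delta=o_{\mathbb P}(1)$. Define a map that rescales only the high frequencies:

$$\mathsf T\phi=\phi+v,\qquad v=\sum_{j>J}(R_j-1)\phi_je_j.$$

Fix $\zeta>0$ with $\alpha_--\zeta>\frac12$, and put $\varpi_j=\max(j/J,J/j)^\zeta$. When $\Delta\le\zeta/4$, we have $|R_j-1|+|R_j^{-2}-1|\lesssim\Delta\varpi_j$. Expanding the exponential in $R_j$ also gives

$$v=\sum_{r\ge0}c_rv_r,\qquad|c_r|\lesssim\Delta4^{-r},\qquad v_r=\sum_{j>J}\frac{(\zeta\log(j/J))^r}{r!}\phi_je_j. \tag{14}$$

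The vectors $v_r$ do not depend on $\tilde\lambda$, and their multipliers are at most $\varpi_j$. By the contraction principle and Assumption 4.1, under $\Gamma_{\lambda^*}$,

$$\sup_rE\|v_r\|\to0,\qquad\sup_rE\|v_r\|_2^2\lesssim J^{1-2\alpha^*}\asymp J/N. \tag{15}$$

Thus $\|\mathsf T\phi^*-\phi^*\|=o_{\mathbb P}(1)$. By symmetry, $\|\mathsf T^{-1}\tilde\phi-\tilde\phi\|=o_{\mathbb P}(1)$. So $\mathsf T\phi^*$ and $\tilde\phi$ both lie in $U'=U\cap\mathsf TU$ with probability tending to one. The map $\mathsf T$ is affine on slices, so $U'$ has open convex slices.

Given $\mathcal F$, let $\mu$ and $\mu'$ be the laws of $\tilde\phi$ and $\mathsf T\phi^*$, each conditioned on $U'$. Then $\mu'=e^g\mu$, where

$$g(\phi)=L(\mathsf T^{-1}\phi)-L(\phi)-\tfrac12\sum_{j\le J}(1-R_j^{-2})\frac{\phi_j^2}{\tau_j^{*2}}+\text{const}.$$

For $\mathsf T\phi\in U'$ and a finite combination $w$ of the $e_j$,

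$$Dg(\mathsf T\phi)[w]=\sum_{j>J}(1-R_j)\tau_j^*S_j(\phi)\frac{w_j}{\tilde\tau_j}-\int_0^1D^2L(\phi+tv)[v,w]\,dt-\sum_{j\le J}(1-R_j^{-2})\frac{\phi_jw_j}{\tau_j^{*2}}.$$

Let $|w|_N\le1$ in the norm of $\tilde\lambda$. Then $\sum w_j^2/\tilde\tau_j^2$, $q_N[w]$ and $N\|w\|_2^2$ are all bounded. Applying Cauchy–Schwarz to each term and using (14), we get $|Dg(\mathsf T\phi)|_*^2\lesssim\Delta^2\,\Xi(\phi)$, where

$$\Xi(\phi)=\sum_{j>J}\varpi_j^2\tau_j^{*2}S_j(\phi)^2+\sum_{r\ge0}4^{-r}q_N[v_r]+\frac1N\sum_{j\le J}\frac{\varpi_j^2\phi_j^2}{\tau_j^{*4}}.$$

This quantity does not depend on $\tilde\lambda$. By (12), (15) and $N\asymp J^{2\alpha^*}$, we have $\mathbb E[\Xi(\phi^*)1_U(\phi^*)\mid\lambda^*]\lesssim J$. Markov's inequality applied to $\pi_{\lambda^*}(\Xi1_U)$ gives

$$\mathcal J=\int|Dg|_*^2\,d\mu'=O_{\mathbb P}(\Delta^2J). \tag{16}$$

**Step 3: $\Delta=O_{\mathbb P}(J^{-1/2})$.** Fix an integer $i\ge3$, and let $k$ be $2^{-i}J$ or $2^{2-i}J$. Then $f_k\circ\mathsf T=f_k$. Also $f_k$ is bounded on $U$ and is $CN^{-1/2}$-Lipschitz for both norms $|\cdot|_N$.

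Apply Lemma A.4(1) to $\pi_{\lambda^*}(\cdot\mid\mathsf T^{-1}U')$ and to $\mu$, and Lemma A.4(2) to the difference of the means. With (16), this gives

$$|f_k(\tilde\phi)-f_k(\phi^*)|=N^{-1/2}\,O_{\mathbb P}(1+\Delta\sqrt J).$$

Here and in the next two displays, the implied tightness bounds as $N\to\infty$ do not depend on $i$. Since $\sqrt N\,t_k(\lambda^*)\asymp\sqrt J\,2^{i(\alpha^*-1/2)}$, equations (11) and (13) give

$$|a-b\log(y/J)|=O_{\mathbb P}\big(2^{-i(\alpha_--1/2)}\Delta+2^{i/2}J^{-1/2}\big)$$

for some $y\in[k,2k]$.

The two choices of $k$ give values of $y$ with ratio at least 2. Both satisfy $|\log(y/J)|\le i$. Solving for $a$ and $b$,

$$\Delta=O_{\mathbb P}\big(i\,2^{-i(\alpha_--1/2)}\Delta+i\,2^{i/2}J^{-1/2}\big).$$

For any prescribed probability, we can choose $i$ so large that the first term is at most $\Delta/2$. This proves the claim.

In particular $\mathcal J=O_{\mathbb P}(1)$. Let $\phi'$ be a further conditionally independent draw from $\pi_{\tilde\lambda}$. The first inequality of Lemma A.4(2) now gives a contiguity property.

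> **(C)** For each $\delta>0$ there is $\delta'>0$ with the following property. For any sets $S_N$ determined by $\mathcal F$ and $\tilde\phi$, if $\limsup\mathbb P(\phi'\in S_N)\le\delta'$, then $\limsup\mathbb P(\mathsf T\phi^*\in S_N)\le\delta$.

**Step 4: $F_h(\mathsf T\phi^*)-F_h(\phi^*)=o_{\mathbb P}(1)$ for each fixed $h\in B$.** Let $v=\mathsf T\phi^*-\phi^*$. By Steps 2 and 3, $\|v\|=o_{\mathbb P}(1)$, while $N\|v\|_2^2$ and $q_N[v]$ are $O_{\mathbb P}(1)$.

The functionals $D\psi_{\phi^*}$ and $I_{\phi^*}[h,\cdot]$ have square summable coefficients. The vector $v$ has no coordinates up to $J$, and $J\to\infty$. So both functionals are $o_{\mathbb P}(N^{-1/2})$ at $v$. Continuous pathwise differentiability then gives

$$\sqrt N\big(\psi(\mathsf T\phi^*)-\psi(\phi^*)\big)=o_{\mathbb P}(1).$$

The score term of $F_h$ changes by $N^{-1/2}D^2L(\phi^*)[h,v]$, up to an error of at most

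$$\omega(\|v\|)\,(q_N[h]/N)^{1/2}\,q_N[v]^{1/2}=o_{\mathbb P}(1).$$

Given $\phi^*$, the variable $N^{-1/2}(D^2L(\phi^*)+NI_{\phi^*})[h,v_r]$ has mean zero. By (6), its variance is at most $2\kappa^3\|h\|^2I_0[v_r]$. Summing over $r$ with (14) and (15),

$$N^{-1/2}D^2L(\phi^*)[h,v]=-\sqrt N\,I_{\phi^*}[h,v]+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

**Step 5: conclusion.** Given $\tilde\lambda$, the pair $(\tilde\phi,\phi')$ is distributed as a true parameter and a posterior draw under $\Gamma_{\tilde\lambda}$. So (9) for Gaussian priors, with dominated convergence, gives $G_N(\phi')-G_N(\tilde\phi)=o_{\mathbb P}(1)$. By (C),

$$G_N(\mathsf T\phi^*)-G_N(\tilde\phi)=o_{\mathbb P}(1). \tag{17}$$

Fix $\varepsilon>0$. Choose a Borel map $h(\cdot)$ with countably many values such that $r_{h(\phi)}(\phi)\le\varepsilon$, and put $h=h(\tilde\phi)$. By Lemma A.1, $h=h(\phi^*)=h(\phi')$ with probability tending to one.

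By Chebyshev's inequality, the event $|G_N-F_h|>\sqrt\varepsilon$ has limiting probability at most $\varepsilon$ at $\phi^*$, and likewise at $\phi'$. By (C), its limiting probability at $\mathsf T\phi^*$ tends to zero with $\varepsilon$. Step 4 applies to each of the countably many values of $h$. Letting $\varepsilon\to0$, we obtain

$$G_N(\mathsf T\phi^*)-G_N(\phi^*)=o_{\mathbb P}(1).$$

Together with (17), this proves (9). ∎

### A.6 Proof of Proposition 5.1

Let $n_k=2^{k^2}$. The covariate $w$ takes the value $(k,i)$, for $k\ge1$ and $0\le i\le n_k$, with probability $2^{-k}/(n_k+1)$. The response $y\in\{-1,1\}$ has conditional mean $\tanh\eta(w)$, where

$$\eta(k,0)=4^{-k}\phi_{k,0},\qquad\eta(k,i)=4^{-k}(2+\sin\phi_{k,0})\,\phi_{k,i}\quad(i\ge1).$$

Let $B$ consist of the arrays with $k^{-2}\max_i|\phi_{k,i}|\to0$, normed by the supremum of this sequence. Independent standard normal coordinates define a Gaussian prior on $B$, because $\max_i|\phi_{k,i}|=O(k)$ almost surely.

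The map $\phi\mapsto\eta$ is smooth into $c_0$. It is injective, and so is its derivative. Hence Assumptions 3.1 and 3.2 hold. Let $\psi=E\eta(w)^2$. Then

$$D\psi_\phi[h]=2E(\eta\,D\eta[h]),\qquad I_\phi[h]=E\big(D\eta[h]^2/\cosh^2\eta\big).$$

So $V\le4E(\eta^2\cosh^2\eta)$. This is $\Gamma$-integrable, since $|\eta(k,i)|\le|\phi_{k,i}|$.

Take $N=2^{\lfloor k^2/3\rfloor}$ and let $k\to\infty$. Since $N^2/n_k\to0$, with probability tending to one no covariate equals $(k,0)$ and no value $(k,i)$ occurs twice. Condition on such covariates. By the symmetry of each $\phi_{k,i}$, the responses in block $k$ are independent uniform signs, whatever the value of $\phi_{k,0}$. So $\phi_{k,0}$ is independent of the data and the other blocks jointly.

By the law of large numbers, block $k$ contributes

$$32^{-k}\big((2+\sin\phi_{k,0})^2+o_{\mathbb P}(1)\big)$$

to $\psi$. The law of $(2+\sin\phi_{k,0})^2$ has no atoms, and $N^{-c}=o(32^{-k})$ for every $c>0$. Hence $\mathbb P(|T_N-\psi(\phi^*)|\le N^{-c})\to0$ along this sequence of sample sizes.

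Finally, take $\eta\in c_0$ as the parameter. The model is then a logistic regression, which satisfies Assumptions 3.1–3.3 with $Q_x[h]=h(w)^2$. The law of $\eta$ is not Gaussian. ∎
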